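\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\inte}{\operatorname{int}}

\title{The Price of Planar Motion in Safe Navigation\\ among Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several hybrid navigation laws in $\R^n$ avoid an obstacle by moving in a two-dimensional plane. Around a ball, this restriction costs no length. We determine its worst-case cost for convex obstacles in every dimension $n\geq3$. For one convex obstacle, the supremum of the ratio between the shortest planar path and the shortest path is exactly $\rho_*=\sqrt{(11+8\sqrt2)/7}=1.7854\ldots$. For $M$ pairwise disjoint convex obstacles, with one plane for the whole trip, it grows as $\Theta(M\log M)$, with constants independent of $n$. For two intersecting convex obstacles it is infinite. For one known convex obstacle with $C^1$ boundary and any $\varepsilon>0$, we also construct a hybrid feedback with finitely many modes that is safe, globally exponentially stabilizing, and produces planar trajectories. When started in its straight mode, it travels at most $\rho_*+\varepsilon$ times the shortest distance. No controller with planar trajectories can guarantee a factor below $\rho_*$ for all such obstacles.
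\end{abstract}

\section{INTRODUCTION}
Feedback methods for obstacle avoidance go back to potential fields \cite{khatib} and navigation functions \cite{KR}. The topology of the free space prevents a smooth vector field from reaching the target from every position, and hybrid feedback removes this obstruction \cite{BBD}. Path length has been addressed more recently. In \cite{CBT23}, the nominal velocity is projected onto the cones that enclose the obstacles. Cheniouni, Berkane and Tayebi \cite{CBT24} combine this projection with a switching logic. For one ball in $\R^n$ they obtain global stability and, with a suitable initialization, shortest paths. They name several obstacles and complex shapes as the next step.

Their optimality argument in higher dimensions confines the whole trajectory to a plane through the start and the target. Planar maneuvers also appear in the extension to several balls \cite{CBT24b} and in the controller of \cite{SPT} for convex obstacles in $\R^n$. For a ball the reduction to a plane is exact, and it remains exact for a rest-to-rest acceleration cost \cite{KTD}. Shortest paths around other convex bodies generally twist out of every plane. One therefore needs to know how much length the reduction loses. It is not evident that the loss is bounded, since the sections of a thin oblique obstacle can be very long in all but a narrow range of planes.

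The closest geometric result known to us is due to Hershberger and Suri \cite{HS}. They use at most three supporting planes to approximate a shortest path on a convex polytope in $\R^3$ within a factor $2$. A factor $1+\varepsilon$ is obtained in \cite{AHSV}. Neither work requires the path to be planar, and we know of no earlier determination of the cost of that requirement.

We find this cost exactly for one convex obstacle, and up to absolute constants for any number of disjoint convex obstacles. The answers are the same in all dimensions $n\geq3$ and need no assumption on smoothness, curvature or aspect ratio. For one obstacle we borrow the use of three supporting hyperplanes from \cite{HS}. The new step is an intermediate value argument that selects the third hyperplane and the plane of motion together. For several obstacles we follow the line of sight and the obstacle boundaries, as in \cite{LS}, in a plane drawn from a carefully chosen Gaussian distribution. Finally, we extend the cone-based design of \cite{CBT23,CBT24} from a ball to any convex obstacle with $C^1$ boundary, with a length guarantee arbitrarily close to the best one that planar motion permits.

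\section{Notations and Preliminaries}
We write $\|x\|$ for the Euclidean norm, $\hat x:=x/\|x\|$, $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors, and $[x,y]$ for a segment. For a unit vector $v$, set $\pi^\perp(v):=I-vv^\top$. A \emph{convex body} is a compact convex set with nonempty interior. A path is \emph{planar} if it lies in a two-dimensional affine subspace. We use the following standard facts; see \cite{Sch} for background on convexity.
\begin{itemize}
\item[(F1)] Nearest-point projection onto a closed convex set is $1$-Lipschitz. The perimeter of a planar convex body is monotone under inclusion and is at most $\pi$ times its diameter.
\item[(F2)] Let $C$ be a planar convex body, let $x,x'\notin\inte C$, and let $[x,x']$ meet $\inte C$. The boundary of $\operatorname{conv}(C\cup\{x,x'\})$ consists of two arcs from $x$ to $x'$, called the \emph{taut strings}. Among paths avoiding $\inte C$, each string is the unique shortest path in its homotopy class, and one of them is shortest overall.
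\item[(F3)] Paths of bounded length in a bounded set, parametrized at constant speed, have a uniformly convergent subsequence. Length is lower semicontinuous under this convergence, and a limit of planar paths is planar.
\end{itemize}
A hybrid system flows by $\dot X=\mathrm F(X)$ on a set $\mathcal F$ and jumps by $X^+\in\mathrm J(X)$ on a set $\mathcal J$. Solutions are understood as in \cite{GST}. The \emph{basic conditions} \cite[Assumption~6.5]{GST} hold if $\mathcal F$ and $\mathcal J$ are closed, $\mathrm F$ is continuous on $\mathcal F$, and $\mathrm J$ is nonempty, locally bounded and has a closed graph on $\mathcal J$.

\section{Problem Formulation}
Let $\Ob_1,\dots,\Ob_M\subset\R^n$ be pairwise disjoint convex bodies. A point robot $\dot x=u$ must remain in the free space
\[
\X:=\R^n\setminus\bigcup_{i=1}^M\inte\Ob_i
\]
and reach a target $x_d\in\inte\X$. Let $d(x)$ be the length of a shortest path in $\X$ from $x$ to $x_d$, and let $p(x)$ be the length of a shortest planar one. Both are finite, because in any plane through $x$ and $x_d$ one can follow $[x,x_d]$ and go around each section that it meets. By (F3), both are attained and $d$ is lower semicontinuous. The \emph{price of planar motion} is
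\[
\rho(n,M):=\sup\frac{p(x)}{d(x)},
\]
where the supremum runs over all such worlds in $\R^n$ with at most $M$ obstacles, all targets, and all $x\in\X\setminus\{x_d\}$.

Our first goal is to determine $\rho(n,M)$. Our second, for one obstacle with $C^1$ boundary, is a safe and globally stabilizing feedback with planar trajectories whose length guarantee is arbitrarily close to $\rho(n,1)$.

\section{Sets Definition}\label{sec:sets}
This section and the next concern one convex body $\Ob$ with $C^1$ boundary and diameter $D$. We take $x_d=0\notin\Ob$.
\begin{itemize}
\item The \emph{shadow region} $\Sh$ consists of the $x\in\X$ for which $[0,x]$ meets $\inte\Ob$. It is open in $\X$.
\item The \emph{visible set} $\V:=\X\setminus\Sh$ is closed and contains a ball about the target.
\item An \emph{axis} is a unit vector $a$ such that the ray $\R_{\geq0}a$ meets $\inte\Ob$. We set $\X_a:=\X\setminus(\Sh\cap\R a)$.
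\end{itemize}
For $x\notin\R a$, the unit vector
\[
w_a(x):=-\frac{\pi^\perp(\hat x)a}{\|\pi^\perp(\hat x)a\|}
\]
lies in $\operatorname{span}\{a,x\}$, is orthogonal to $x$, and points in the direction of increasing $\angle(a,x)$.

For $x\in\Sh\setminus\R a$, consider the two taut strings from $x$ to $0$ around the section $\Ob\cap\operatorname{span}\{a,x\}$. The one on the side of $w_a(x)$ is the \emph{$a$-string} of $x$. For $x\in\V$, the $a$-string is $[x,0]$. We denote its length by $L_a(x)$. By (F1) and (F2),
\begin{equation}\label{eq:L}
\|x\|\leq L_a(x)\leq\min\{\|x\|+\pi D,\ \kappa\|x\|\},
\end{equation}
where $\kappa:=1+\pi D/\operatorname{dist}(0,\Ob)$.

\section{Control Design}
Fix a gain $\gamma>0$ and an axis $a$. Parametrize the directions in $\operatorname{span}\{a,x\}$ by
\[
b_a(x,\psi):=-\cos\psi\,\hat x+\sin\psi\,w_a(x).
\]
For $x\in\Sh\setminus\R a$, let $\psi_a(x)\in(0,\pi)$ be the least $\psi\geq0$ for which the ray from $x$ in direction $b_a(x,\psi)$ misses $\inte\Ob$. On $\X_a$, define
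\[
u_a(x):=\begin{cases}
-\gamma x,&x\in\V,\\
\gamma\|x\|\,b_a(x,\psi_a(x)),&x\in\Sh\setminus\R a.
\end{cases}
\]
If $\Ob$ is a ball and $a$ points to its center, $u_a$ has the direction of the cone projection of \cite{CBT23}. For other shapes we use several axes.

\subsection{Hybrid Control}
Take axes $a_1,\dots,a_N$ and an angle $\eta>0$, to be supplied by Lemma~\ref{lem:axes}. The mode $m\in\{0,\dots,N\}$ selects the input. In the \emph{straight mode} it is $u(x,0):=-\gamma x$, and for $m\geq1$ it is $u(x,m):=u_{a_m}(x)$. Set $\mathcal F_0:=\V$, $\mathcal J_0:=\overline\Sh$ and, for $m\geq1$,
\begin{align*}
\mathcal F_m&:=\V\cup\{x\in\overline\Sh:\angle(a_m,x)\geq\eta\},\\
\mathcal J_m&:=\{x\in\overline\Sh:\angle(a_m,x)\leq\eta\}.
\end{align*}
For $x\in\overline\Sh$, let $B(x)$ be the set of indices $j\geq1$ such that $\angle(a_j,x)\geq2\eta$ and
\[
L_{a_j}(x)\leq L_{a_i}(x)\quad\text{whenever }\angle(a_i,x)>2\eta.
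\]
The closed loop is
\begin{equation}\label{eq:cl}
\begin{aligned}
&\dot x=u(x,m),\quad \dot m=0,&&x\in\mathcal F_m,\\
&x^+=x,\quad m^+\in B(x),&&x\in\mathcal J_m.
\end{aligned}
\end{equation}
Once the axes are chosen, the controller uses only two-dimensional sections of the obstacle. It does not evaluate $d$.

\section{Main Result}
Set
\[
\rho_*:=\sqrt{\frac{11+8\sqrt2}{7}}=\frac1{\sqrt{8\sqrt2-11}}=1.7854\ldots
\]
The first two theorems concern arbitrary convex bodies, smooth or not.

\begin{theorem}\label{th:one}
For every $n\geq3$, $\rho(n,1)=\rho_*$. More precisely:
\begin{itemize}
\item[i)] Around one convex body, every $x\in\X$ is joined to $x_d$ by a planar path in $\X$ with at most three segments and length at most $\rho_*d(x)$.
\item[ii)] For every $\rho<\rho_*$ there are a smooth convex body, a target and a start $x$ with $p(x)>\rho\,d(x)$.
\end{itemize}
\end{theorem}
\begin{proof}
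See Appendix~\ref{app:one} for i) and Appendix~\ref{app:lower} for ii).
\end{proof}

With several obstacles, each one may admit only a narrow range of useful planes. The next theorem shows that disjointness forces a single plane to be useful for all of them.

\begin{theorem}\label{th:many}
Let $n\geq3$.
\begin{itemize}
\item[i)] For every $M\geq1$, $\rho(n,M)\leq68M(3+\ln M)$.
\item[ii)] If $q:=\lfloor M/3\rfloor\geq7$, then $\rho(n,M)\geq\frac q{56}\ln\frac q6$.
\item[iii)] If obstacles may intersect, then $p(x)/d(x)$ is unbounded over worlds with two convex bodies.
\end{itemize}
In particular, $\rho(n,M)=\Theta(M\log M)$ as $M\to\infty$, uniformly in $n\geq3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:many} for i) and Appendix~\ref{app:lower} for ii) and iii).
\end{proof}

We return to the setting of Section~\ref{sec:sets}. The next lemma describes the motion under one axis.

\begin{lemma}\label{lem:flow}
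Let $a$ be an axis.
\begin{itemize}
\item[i)] The field $u_a$ is continuous on $\X_a$.
\item[ii)] From every point of $\X_a$, the equation $\dot x=u_a(x)$ has a solution in $\X_a$ defined for all $t\geq0$. Every solution in $\X_a$ lies in a plane through $0$ and satisfies
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}L_a(x)=-\|\dot x\|=-\gamma\|x\|.
\end{equation}
Along a nonzero solution, $\angle(a,x)$ is nondecreasing, and it increases strictly while $x\in\Sh$. Solutions starting in $\V$ move straight to $0$.
\item[iii)] The function $L_a$ is continuous on $\X\setminus\R a$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\begin{lemma}\label{lem:axes}
For every $\varepsilon>0$ there are axes $a_1,\dots,a_N$ and $\eta>0$ such that each $x\in\overline\Sh$ has an index $i$ with
\[
\angle(a_i,x)>2\eta,\qquad L_{a_i}(x)\leq(\rho_*+\varepsilon)\,d(x).
\]
\end{lemma}
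\begin{proof}
See Appendix~\ref{app:axes}.
\end{proof}

\begin{theorem}\label{th:ctrl}
Let $n\geq3$, let $\Ob$ be a convex body with $C^1$ boundary and $0\notin\Ob$, and let $\varepsilon>0$. With the data of Lemma~\ref{lem:axes}, system \eqref{eq:cl} has the following properties.
\begin{itemize}
\item[i)] It satisfies the basic conditions. Every maximal solution from $\X\times\{0,\dots,N\}$ is defined for all $t\geq0$, remains in this set, and jumps at most once.
\item[ii)] Every solution satisfies $\|x(t)\|\leq\kappa e^{-\gamma t/\kappa}\|x(0)\|$. Thus $\{0\}\times\{0,\dots,N\}$ is globally exponentially stable.
\item[iii)] Every trajectory is planar, and its input is continuous for $t>0$.
\item[iv)] If the initial mode is $0$, the trajectory has length at most $(\rho_*+\varepsilon)\,d(x(0))$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ctrl}.
\end{proof}

\begin{rem}
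The lower bounds concern paths, so they apply to every safe controller whose trajectories are planar and converge to the target, whatever its memory or its knowledge of the world. In particular, $\rho_*$ cannot be lowered in Theorem~\ref{th:ctrl}. The bounds do not apply to controllers that change planes during the trip.
\end{rem}

\begin{rem}
The choice of the plane matters. A natural local rule uses the plane spanned by the line of sight and the obstacle normal at the first hit point. Let the line of sight cross the center line of a long solid cylinder obliquely. That plane then contains the center line, and the detour grows with the length of the cylinder while $d$ stays bounded.
\end{rem}

\section{Worked Examples}\label{sec:ex}
The following three worlds in $\R^3$ give the lower bounds. Points are written $(\xi,y)$ with $y=(y_1,y_2)$. The start and the target lie on the $\xi$-axis, so every planar path between them lies in a plane containing that axis. For simplicity the obstacles are unbounded and may touch the endpoints. Appendix~\ref{app:lower} removes both features.

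\subsection{One thin oblique prism}\label{ex:prism}
Define $\varphi\in(0,\pi/2)$ by $\sin\varphi=\sqrt2-1$. Let $x=(-1,0,0)$, $x_d=(1,0,0)$, $\delta>0$, and
\[
\Ob:=\{|\xi-y_2/\delta|\leq1+y_1\tan\varphi,\ \ y_1\leq\cos\varphi\}.
\]
The polygon with vertices $x$, $(0,\cos\varphi,\sqrt2\delta)$, $(0,\cos\varphi,-\sqrt2\delta)$, $x_d$ lies on $\partial\Ob$. Since $1+\cos^2\varphi=2\sqrt2-1$,
\[
d(x)\leq2\sqrt{2\sqrt2-1}+4\sqrt2\,\delta.
\]

In the plane $y_1=0$, the section is a strip separating the endpoints. Every other plane through the axis has the form $y_2=\delta\lambda y_1$. Its projection to the coordinates $(\xi,y_1)$ is injective, does not increase length, and maps the section to the triangle
\[
\{|\xi-\lambda y_1|\leq1+y_1\tan\varphi,\ \ y_1\leq\cos\varphi\}.
\]
The points $(\pm1,0)$ split its boundary into two arcs. One passes through the vertex at height $-\cot\varphi$, so its length is at least
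\[
\|(2,2\cot\varphi)\|=2/\sin\varphi=2+2\sqrt2.
\]
The other consists of the top side, of length $2\sqrt2$, and two legs given by the vectors $(\lambda\cos\varphi\pm\sin\varphi,\cos\varphi)$. The legs have total length at least $\|(2\sin\varphi,2\cos\varphi)\|=2$. By (F2), $p(x)\geq2+2\sqrt2$. As $\delta\to0$, the ratio of our two bounds tends to
\[
\frac{1+\sqrt2}{\sqrt{2\sqrt2-1}}=\rho_*.
\]

\subsection{Rotating screens and gates}\label{ex:screens}
Let $x=(0,0,0)$, $x_d=(1,0,0)$ and $q\geq7$. Choose disjoint nondegenerate closed intervals $I_1<I_1'<\dots<I_q<I_q'$ in $(0,1)$. Let $e_j:=(\cos\frac{\pi j}q,\sin\frac{\pi j}q)$, and let $f_j$ be a unit vector orthogonal to $e_j$. The $3q$ disjoint obstacles are
\[
I_j\times\{e_j^\top y\leq1\},\qquad I_j'\times\{\pm f_j^\top y\geq1\}.
\]
A free path keeps $y=e_j$ while crossing $I_j$ and $I_j'$, and moves $y$ along the unit circle between these pairs. Hence $d(x)\leq3+\pi<7$.

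A planar path has $y=\lambda v$ for a fixed unit vector $v$. Let $\vartheta_j\in[0,\pi/2]$ be the angle between the lines $\R v$ and $\R f_j$. When $\xi$ first reaches the midpoint of $I_j$, we need $|\lambda|\sin\vartheta_j\geq1$. When it first reaches the midpoint of $I_j'$, we need $|\lambda|\cos\vartheta_j\leq1$. If $\vartheta_j\leq\pi/6$, the length traveled between these two times is at least
\[
\frac1{\sin\vartheta_j}-\frac1{\cos\vartheta_j}
=\frac{1-\tan\vartheta_j}{\sin\vartheta_j}\geq\frac{0.4}{\vartheta_j}.
\]
These time intervals are disjoint for different $j$. The lines $\R f_j$ are equally spaced, so for $k=1,\dots,\lfloor q/6\rfloor$ there are distinct indices $j$ with $\vartheta_j\leq k\pi/q$. Therefore
\[
p(x)\geq\sum_{k=1}^{\lfloor q/6\rfloor}\frac q{8k}\geq\frac q8\ln\frac q6.
\]

\subsection{Two intersecting slabs}\label{ex:slabs}
With the same endpoints and $\delta>0$, let
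\begin{align*}
\Ob_1&:=\{|\xi-\tfrac13-y_2/\delta|\leq\tfrac1{10},\ \ y_1\leq1\},\\
\Ob_2&:=\{|\xi-\tfrac23-y_1/\delta|\leq\tfrac1{10},\ \ y_2\geq-1\}.
\end{align*}
The polygon through $x$, $(0,1,0)$, $(\frac12,1,0)$, $(\frac12,0,0)$, $(\frac12,0,-1)$, $(1,0,-1)$, $x_d$ is free, so $d(x)\leq5$.

A free path of length $\Lambda$ crosses the plane $\xi-\frac13=y_2/\delta$ at a point with $y_1\geq1$ and $|y_2|\leq\delta(\Lambda+1)$. It crosses the plane $\xi-\frac23=y_1/\delta$ at a point with $y_2\leq-1$ and $|y_1|\leq\delta(\Lambda+1)$. If the path is planar, these two vectors $y$ are parallel, which forces $\delta(\Lambda+1)\geq1$. Hence $p(x)\geq1/\delta-1$.

\section{Conclusion}
In every dimension $n\geq3$, planar motion costs a worst-case factor of exactly $\rho_*$ around one convex obstacle, and a factor of order $M\log M$ among $M$ disjoint ones. For one obstacle with $C^1$ boundary, a hybrid cone-based feedback comes arbitrarily close to the first factor while ensuring safety and global stability. This feedback needs a model of the obstacle, and its number of modes depends on the obstacle, the target and $\varepsilon$. For several obstacles our results concern paths only. A matching feedback with finitely many modes, and the exact benefit of a given number of plane changes, remain to be found.

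\section{APPENDIX}

\subsection{Proof of Theorem \ref{th:one} i)}\label{app:one}
We may assume that $[x,x_d]$ contains a point $c\in\inte\Ob$. After a similarity, $x=(-1,0)$ and $x_d=(1,0)$ in coordinates $(\xi,y)\in\R\times\R^{n-1}$. Let $\Gamma:[0,1]\to\X$ be a shortest path from $x$ to $x_d$.

For $0<\lambda<1$, the body $\Ob':=c+\lambda(\Ob-c)$ lies in $\inte\Ob$, so $\Gamma$ misses it. It suffices to find a planar polygon with at most three segments and length at most $\rho_*d(x)$ that misses $\Ob'$. Indeed, as $\lambda\to1$ the vertices converge along a subsequence, and the limit polygon misses $\inte\Ob$.

\textbf{Step 1: Two hyperplanes.}
Let $\nu(\tau)$ be the unit vector pointing to $\Gamma(\tau)$ from its nearest point in $\Ob'$. It is continuous in $\tau$, and the open half-space
\[
H(\tau):=\{z:\nu(\tau)^\top(z-\Gamma(\tau))<0\}
\]
contains $\Ob'$. As $H(\tau)$ contains $c$, it contains at least one of $x$ and $x_d$. Moreover, $x\notin H(0)$ and $x_d\notin H(1)$.

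Let $\tau_0$ be the last time with $x\notin H(\tau)$, and let $\tau_1$ be the first later time with $x_d\notin H(\tau)$. Then $x\in\partial H(\tau_0)$ and $x_d\in\partial H(\tau_1)$. Both points lie in $H(\tau)$ for $\tau_0<\tau<\tau_1$. Since $x_d\in H(\tau_0)$ and $x\in H(\tau_1)$, the first coordinate of $\nu$ is negative at $\tau_0$ and positive at $\tau_1$. Thus, for some $\alpha,\beta\in\R^{n-1}$,
\begin{align*}
\partial H(\tau_0)&=\{\xi=-1+\alpha^\top y\},\\
\partial H(\tau_1)&=\{\xi=1+\beta^\top y\}.
\end{align*}

\textbf{Step 2: The plane and the third hyperplane.}
Write $\nu(\tau)=(\sin\omega,\cos\omega\,v)$ with $|\omega|\leq\pi/2$ and $\|v\|=1$. If $\cos\omega=0$, choose $v$ arbitrarily. Put
\[
\theta_0:=\arctan(\alpha^\top v),\qquad\theta_1:=\arctan(\beta^\top v).
\]
For $i=0,1$, the plane $\R\times\R v$ meets $\partial H(\tau_i)$ in a line $\ell_i$ with direction $(\sin\theta_i,\cos\theta_i\,v)$. We look for a time at which $\nu$ bisects these two directions, that is, a zero of
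\[
f(\tau):=\omega-\tfrac12(\theta_0+\theta_1).
\]
At $\tau_0$, the vector $\nu$ is orthogonal to $\ell_0$ and $\omega<0$. Hence $\omega=\theta_0-\pi/2$ and $f(\tau_0)=(\theta_0-\theta_1-\pi)/2<0$. Similarly, at $\tau_1$ we have $\omega=\theta_1+\pi/2$ and $f(\tau_1)>0$.

The function $f$ is continuous where $\cos\omega\neq0$. Near a time with $\omega=\pm\pi/2$ it has the constant sign $\pm$, because
\[
|\theta_i|\leq\arctan\max\{\|\alpha\|,\|\beta\|\}<\pi/2.
\]
So $\{f<0\}$ and $\{f>0\}$ are open, and $f(\tau_*)=0$ for some $\tau_*\in(\tau_0,\tau_1)$.

From now on, evaluate everything at $\tau_*$, and set
\[
\varphi:=\tfrac12(\theta_1-\theta_0),\qquad g:=\cos\omega.
\]
Then
\begin{equation}\label{eq:angles}
|\omega|+|\varphi|=\max\{|\theta_0|,|\theta_1|\}<\pi/2.
\end{equation}

\textbf{Step 3: Two candidate paths.}
In the plane $\R\times\R v$, use coordinates $(Z,Y)$ along the orthonormal vectors $(\cos\omega,-\sin\omega\,v)$ and $\nu$. Then $x=(-g,-\sin\omega)$, $x_d=(g,\sin\omega)$, and
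\begin{align*}
\ell_0&:\ Z=-g-(Y+\sin\omega)\tan\varphi,\\
\ell_1&:\ Z=g+(Y-\sin\omega)\tan\varphi.
\end{align*}
The hyperplane $\partial H(\tau_*)$ is orthogonal to this plane and meets it in a line $Y=h$, where $h>|\sin\omega|$. The path $\Gamma$ touches that hyperplane. Reflecting $x_d$ in it gives
\begin{equation}\label{eq:dlow}
d(x)\geq2\sqrt{g^2+h^2}.
\end{equation}

The first candidate follows $\ell_0$, then the line $Y=h$, then $\ell_1$. Its length is $2U$, where
\[
U=\frac h{\cos\varphi}+|g+h\tan\varphi|.
\]
If $\varphi\neq0$, the lines $\ell_0$ and $\ell_1$ meet at $Y=-g\cot\varphi$. The second candidate follows $\ell_0$ to this point and then follows $\ell_1$. By \eqref{eq:angles}, $g|\cot\varphi|>|\sin\omega|$, so its length is $2W$, where
\[
W=g/|\sin\varphi|.
\]
Both candidates lie on the boundaries of open half-spaces containing $\Ob'$, so both miss $\Ob'$.

\textbf{Step 4: Comparison.}
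Suppose first that $\varphi\leq0$. If $g+h\tan\varphi\geq0$, then
\[
U=g+h\frac{1+\sin\varphi}{\cos\varphi}\leq g+h\leq\sqrt2\sqrt{g^2+h^2}.
\]
Otherwise $h>g|\cot\varphi|$, and $W<\sqrt{g^2+h^2}$. Since $\sqrt2<\rho_*$, \eqref{eq:dlow} settles both cases.

Now let $\varphi>0$ and $R:=\min\{U,W\}$. Put $\sigma:=g/R$. From $U>g$ and $R\leq W$ we get $\sin\varphi\leq\sigma<1$. From $R\leq U$ we get
\[
h\geq(R-g)\sqrt{\frac{1-\sin\varphi}{1+\sin\varphi}}
\geq R(1-\sigma)\sqrt{\frac{1-\sigma}{1+\sigma}}.
\]
By the inequality of arithmetic and geometric means,
\begin{align*}
\frac{g^2+h^2}{R^2}&\geq\sigma^2+\frac{(1-\sigma)^3}{1+\sigma}\\
&=4(1+\sigma)+\frac8{1+\sigma}-11\geq8\sqrt2-11.
\end{align*}
With \eqref{eq:dlow}, this gives $2R\leq\rho_*d(x)$.

\subsection{Proof of Theorem \ref{th:many} i)}\label{app:many}
Scale so that $d(x)=1$. Choose coordinates $(\xi,y)\in\R\times\R^{n-1}$ with $x=(0,0)$ and $x_d=(l,0)$, where $0<l\leq1$. Let $\Gamma(\tau)=(\xi(\tau),y(\tau))$, $\tau\in[0,1]$, be a unit-speed shortest path.

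Only obstacles whose interiors meet $[x,x_d]$ enter the construction. If there are none, then $p(x)=d(x)$. Otherwise, since the claimed bound increases with $M$, we may let $M$ count only these obstacles. Number them in their order along the axis.

Let $D_i$ be the projection of $\inte\Ob_i$ to the $y$-space. It is a bounded, open, convex neighborhood of $0$. Let $\|\cdot\|_i$ be the norm with open unit ball $D_i\cap(-D_i)$.

\textbf{Step 1: One slope for each obstacle.}
The axis meets $\Ob_i$ in a subinterval of $[0,1]$. Supporting hyperplanes at its two ends give vectors $\alpha_i,\beta_i$ such that
\[
\alpha_i^\top y<\xi<1+\beta_i^\top y\quad\text{on }\inte\Ob_i.
\]
Thus $(\alpha_i-\beta_i)^\top y<1$ on $D_i$. If $\|y\|_i<1$, we may apply this to $-y$. We obtain
\begin{equation}\label{eq:slab}
0<\xi-\alpha_i^\top y<2
\end{equation}
whenever $(\xi,y)\in\inte\Ob_i$ and $\|y\|_i<1$.

\textbf{Step 2: The cost of a plane.}
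We claim that, for every $v\neq0$,
\begin{equation}\label{eq:cost}
p(x)\leq1+4M+2\sum_{i=1}^M\frac{\|(\alpha_i^\top v,v)\|}{\|v\|_i}.
\end{equation}
Choose the sign of $v_i:=\pm v/\|v\|_i$ so that $v_i\notin D_i$. A point $(\xi,\lambda v_i)\in\inte\Ob_i$ with $\lambda\geq0$ has $\lambda<1$, so it satisfies \eqref{eq:slab}. Taking closures, the half-section $\Ob_i\cap(\R\times\R_{\geq0}v_i)$ lies in the parallelogram spanned by $(2,0)$ and $(\alpha_i^\top v_i,v_i)$. By (F1), its perimeter is at most $4+2\|(\alpha_i^\top v_i,v_i)\|$.

Follow $[x,x_d]$, and replace its chord in each $\Ob_i$ by the rest of the boundary of this half-section. The resulting path lies in $\R\times\R v$. It is free because the obstacles are disjoint. This proves \eqref{eq:cost}.

\textbf{Step 3: Disjoint obstacles have compatible slopes.}
For all $i$, $j$ and $y$,
\begin{equation}\label{eq:compat}
|(\alpha_i-\alpha_j)^\top y|\leq2\max\{\|y\|_i,\|y\|_j\}.
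\end{equation}
To see this, let $i<j$ and let both norms of $y$ be below $1$. Pick $(\xi_i,y)\in\inte\Ob_i$ and $(\xi_j,y)\in\inte\Ob_j$. A hyperplane separating the two obstacles crosses the axis between their chords, so $\xi_i<\xi_j$. By \eqref{eq:slab}, $\alpha_i^\top y<2+\alpha_j^\top y$. The same holds for $-y$, and homogeneity gives \eqref{eq:compat}.

\textbf{Step 4: Information from the shortest path.}
Set
\[
\Sigma:=\int_0^1y'(\tau)y'(\tau)^\top d\tau+\frac I{n-1},\qquad Q_0:=\Sigma^{-1}.
\]
Then $\operatorname{tr}\Sigma\leq2$. The Cauchy--Schwarz inequality gives $(z^\top y(\tau))^2\leq z^\top\Sigma z$ for all $z$. Hence $y(\tau)^\top Q_0y(\tau)\leq1$.

We claim that each $i$ has a vector $y_i$ with
\begin{equation}\label{eq:witness}
\|y_i\|_i=1,\quad|\alpha_i^\top y_i|\leq3,\quad y_i^\top Q_0y_i\leq1.
\end{equation}
Extend $\Gamma$ along the axis to $(2,0)$. The extended path still misses $\inte\Ob_i$. It has a subpath on which $\xi-\alpha_i^\top y$ runs from $0$ to $2$ and stays in $[0,2]$.

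Suppose that $\|y\|_i<1$ throughout this subpath. For each of its points $(\xi,y)$, there is then a point $(\xi',y)\in\inte\Ob_i$. The conditions ``some such $\xi'$ exceeds $\xi$'' and ``some such $\xi'$ is below $\xi$'' are open. One of them always holds, and by convexity they exclude each other. By \eqref{eq:slab}, the first holds at the start and the second at the end. This contradicts connectedness.

So some point of the subpath has $\|y\|_i\geq1$. It is off the axis and therefore on $\Gamma$, which gives $|\xi|\leq1$ and $|\alpha_i^\top y|\leq3$. The vector $y_i:=y/\|y\|_i$ satisfies \eqref{eq:witness}.

\textbf{Step 5: An ellipsoid adapted to all obstacles.}
Let $\mathcal Q$ be the set of symmetric matrices $Q\succeq Q_0$ with $y_i^\top Qy_i\leq3$ for all $i$. It contains $Q_0$. For $Q\in\mathcal Q$, define
\[
r_i(Q):=\max\{\|y\|_i:y^\top Qy\leq1\}.
\]
Testing with $y_i/\sqrt3$ shows that $r_i(Q)\geq1/\sqrt3$. Let
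\[
r_*:=\inf_{Q\in\mathcal Q}\min_ir_i(Q)\geq1/\sqrt3.
\]
Choose $Q\in\mathcal Q$ and $j$ such that $r:=r_j(Q)\leq\sqrt2\,r_*$. For every $i$ we have $\|y_i\|_j\leq\sqrt3\,r$, and also $\sqrt3\,r\geq1$. So \eqref{eq:compat} and \eqref{eq:witness} give
\[
|\alpha_j^\top y_i|\leq3+2\sqrt3\,r\leq5\sqrt3\,r.
\]
Consequently, the matrix
\[
Q':=\frac{Q+Q_0}2+\frac{\alpha_j\alpha_j^\top}{75r^2}
\]
belongs to $\mathcal Q$. Hence $r_i':=r_i(Q')\geq r_*\geq r/\sqrt2$ for every $i$.

Let $y^\top Q'y\leq1$. Then $y^\top Qy\leq2$, so $\|y\|_j\leq\sqrt2\,r\leq2r_i'$. Also $\|y\|_i\leq r_i'$ and $|\alpha_j^\top y|\leq\sqrt{75}\,r\leq\sqrt{150}\,r_i'$. Applying \eqref{eq:compat} again, we obtain, for every $i$,
\begin{equation}\label{eq:slope}
\max_{y^\top Q'y\leq1}|\alpha_i^\top y|\leq(\sqrt{150}+4)\,r_i'.
\end{equation}

\textbf{Step 6: A random plane.}
Let $v$ be a centered Gaussian vector with covariance $(Q')^{-1}\preceq\Sigma$. The standard deviation of a linear functional of $v$ equals the maximum of that functional on $\{y^\top Q'y\leq1\}$. Put $Z_i:=(\alpha_i^\top v,v)/r_i'$. Since $\mathbb E\|v\|^2\leq2\leq6(r_i')^2$, \eqref{eq:slope} gives
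\[
\mathbb E\|Z_i\|^2\leq(\sqrt{150}+4)^2+6<17^2.
\]
Take a supporting linear functional of the norm $\|\cdot\|_i$ at a maximizer in the definition of $r_i'$. Its maximum on the ellipsoid is $r_i'$. Therefore $\|v\|_i\geq r_i'|g_i|$, where $g_i$ is a standard normal variable depending linearly on $v$. The $i$th summand in \eqref{eq:cost} is thus at most $\|Z_i\|/|g_i|$.

By joint Gaussianity, $Z_i=g_iz_i+Z_i'$, where $z_i$ is deterministic and $Z_i'$ is centered and independent of $g_i$. Both $\|z_i\|$ and $\mathbb E\|Z_i'\|$ are at most $17$.

Let $G_i$ be the event $|g_i|\geq1/(2M)$. The density of $|g_i|$ is below $1$. So $G:=\bigcap_iG_i$ has probability at least $1/2$, and
\[
\mathbb E\bigl[\mathbf 1_{G_i}/|g_i|\bigr]\leq1+\ln(2M).
\]
Using $\mathbf 1_G\leq\mathbf 1_{G_i}$ and the independence of $Z_i'$ and $g_i$, we get
\[
\mathbb E\Bigl[\mathbf 1_G\sum_i\frac{\|Z_i\|}{|g_i|}\Bigr]\leq17M(2+\ln(2M)).
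\]
For some outcome in $G$, the sum is therefore at most $34M(2+\ln(2M))$. By \eqref{eq:cost},
\begin{align*}
p(x)&\leq1+4M+68M(2+\ln(2M))\\
&\leq68M(3+\ln M).
\end{align*}

\subsection{Proof of Theorem \ref{th:one} ii) and Theorem \ref{th:many} ii), iii)}\label{app:lower}
Each example of Section~\ref{sec:ex} provides finite numbers $d_0,p_0$ with $d(x)\leq d_0$ and $p(x)\geq p_0$. We turn it into a world of smooth convex bodies in $\R^n$.

First take the product of each obstacle with $\R^{n-3}$. The projection to $\R^3$ of a free planar path is free, planar and no longer, so both bounds persist.

Next intersect the obstacles with a closed ball about $x$ of radius larger than $p_0$, large enough to meet all their interiors. Paths from $x$ shorter than $p_0$ stay inside this ball, so both bounds again persist.

Finally, approximate each resulting body by smooth convex bodies contained in its interior. This keeps $d(x)\leq d_0$, preserves disjointness, and places $x_d$ in $\inte\X$. A uniform limit of paths that avoid the interiors of the approximating bodies avoids the original interiors. By (F3), $\liminf p(x)\geq p_0$ along the approximation.

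The three statements now follow from Examples~\ref{ex:prism}, \ref{ex:screens} and \ref{ex:slabs}, respectively, with $\delta\to0$ in the first and the last.

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}
\textbf{Item i).}
For $x\in\X\setminus\R a$, let $A(x)$ be the set of angles $\psi$, modulo $2\pi$, for which the ray from $x$ in direction $b_a(x,\psi)$ meets $\inte\Ob$. It is a nonempty open arc of length at most $\pi$.

Its endpoints depend continuously on $x$. For $x\notin\Ob$, this holds because sections of a convex body by planes through a fixed interior point vary continuously in the Hausdorff metric. For $x\in\partial\Ob$, the $C^1$ assumption makes the length of $A(x)$ exactly $\pi$. Every compact subarc of $A(x)$ lies in $A(x')$ for $x'$ near $x$. Since $A(x')$ has length at most $\pi$, its endpoints converge to those of $A(x)$.

On $\Sh\setminus\R a$, the angle $\psi_a$ is the upper endpoint of this arc, so $u_a$ is continuous there. It remains to consider $x\in\V$ that is a limit of points $x_k\in\Sh$.

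The line $\R x$ misses $\inte\Ob$. Indeed, $[0,x]$ meets $\Ob$ but not its interior, and $0\notin\Ob$. So an interior point on that line would have the form $\lambda x$ with $\lambda>1$. Then $\lambda x_k\in\inte\Ob$ for large $k$, and $x_k$ would lie between two interior points, contradicting $x_k\in\X$.

It follows that $x\notin\R a$ and $A(x)\subset(-\pi,0)$. Since $0\in A(x_k)$, the upper endpoint of $A(x)$ is $0$. Hence $\psi_a(x_k)\to0$ and $u_a(x_k)\to-\gamma x$.

\textbf{Item ii).}
By the preceding argument, $\V\cap\R a$ is disjoint from $\overline\Sh$. Solutions starting there are therefore straight, and the claims hold for them.

Consider a solution starting off $\R a$. It never reaches $0$, since $\|\dot x\|=\gamma\|x\|$. The derivative of $\angle(a,x)$ is $\gamma\sin\psi_a(x)>0$ on $\Sh$ and zero on $\V$. On $\Sh$ this angle is bounded away from $\pi$, because $\Ob$ is compact, convex and misses $0$. So the solution stays off $\R a$. The derivative of $\pi^\perp(a)x$ is parallel to $\pi^\perp(a)x$. Hence the solution stays in one closed half-plane $\Pi$ bounded by $\R a$.

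The $a$-strings of points of $(\X\cap\Pi)\setminus\R a$ lie in $\Pi$. The boundary line of $\Pi$ contains an interior point of the section, so all paths in $\X\cap\Pi$ with given endpoints are homotopic around the section. By (F2), the $a$-string is the unique shortest path to $0$ in $\X\cap\Pi$, and each of its tails is again an $a$-string. Its initial direction is that of $u_a$. Traversing it at speed $\gamma\|x\|$ therefore gives a solution for all $t\geq0$.

Away from $\R a$, the function $L_a$ is locally Lipschitz on $\X\cap\Pi$. Indeed, the section has $C^1$ boundary, so nearby points are joined in $\X\cap\Pi$ by a path at most twice as long as their distance. For any solution, $x(t+h)$ is within $o(h)$ of the point at arclength $h\|\dot x(t)\|$ on the $a$-string of $x(t)$. Thus the continuous function $L_a(x(t))$ has the continuous right derivative $-\|\dot x(t)\|$. This proves \eqref{eq:decay}.

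If $x(0)\in\V$, then \eqref{eq:L} and \eqref{eq:decay} give
\[
\int_0^t\|\dot x\|+\|x(t)\|\leq\|x(0)\|,
\]
so the motion is straight.

\textbf{Item iii).}
Let $x_k\to x\in\X\setminus\R a$, and take solutions $x_k(\cdot)$ from $x_k$. By \eqref{eq:L} and \eqref{eq:decay},
\begin{equation}\label{eq:exp}
\|x_k(t)\|\leq\kappa e^{-\gamma t/\kappa}\|x_k(0)\|,
\end{equation}
and $L_a(x_k)=\gamma\int_0^\infty\|x_k(t)\|\,dt$. For large $k$, their angles with $a$ are bounded below by a positive constant, so they remain in a compact subset of $\X_a$. By item i) and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to a solution from $x$. Dominated convergence gives $L_a(x_k)\to L_a(x)$.

\subsection{Proof of Lemma \ref{lem:axes}}\label{app:axes}
Let $x\in\Sh$. By Theorem~\ref{th:one} and (F2), some plane through $0$ and $x$ contains a taut string of length at most $\rho_*d(x)$. Rotate $\hat x$ slightly within this plane, toward the side opposite to the string. The result $a$ is an axis, $x\notin\R a$, and the string is the $a$-string of $x$. So $L_a(x)\leq\rho_*d(x)$. If instead $x\in\overline\Sh\cap\V$, then every axis satisfies $x\notin\R a$ and $L_a(x)=d(x)>0$.

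It follows that the sets
\[
\{x\in\overline\Sh:\angle(a,x)>1/k,\ L_a(x)<(\rho_*+\varepsilon)d(x)\},
\]
indexed by axes $a$ and integers $k\geq1$, cover $\overline\Sh$. They are open in $\overline\Sh$, by Lemma~\ref{lem:flow}~iii) and the lower semicontinuity of $d$. Finitely many cover the compact set $\overline\Sh\cap\{\|x\|\leq2\pi D\}$. Keep their axes, and take $2\eta$ below all the corresponding values $1/k$.

Add two distinct axes, and decrease $\eta$ until the angle between them exceeds $4\eta$. Every $x\in\overline\Sh$ makes an angle larger than $2\eta$ with one of them, say $a$. If $\|x\|>2\pi D$, then \eqref{eq:L} gives $L_a(x)\leq\frac32\|x\|\leq\rho_*d(x)$.

\subsection{Proof of Theorem \ref{th:ctrl}}\label{app:ctrl}
The flow and jump sets are closed, and $\mathcal F_m\cup\mathcal J_m=\X$ for every $m$. For $m\geq1$ we have $\mathcal F_m\subset\X_{a_m}$, so the flow map is continuous by Lemma~\ref{lem:flow}. By Lemma~\ref{lem:axes}, $B(x)$ is nonempty. Its graph is closed, because each condition $\angle(a_i,x)>2\eta$ is open and the lengths being compared are continuous. So the basic conditions hold.

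By Lemma~\ref{lem:flow}, a flow from any point of $\mathcal F_m$ remains in $\mathcal F_m$ and can be continued for all time. After a jump, $\angle(a_m,x)\geq2\eta$. This angle never decreases, so no second jump occurs. This proves i).

If $x(0)\in\V$, the robot moves straight to $0$ with input $-\gamma x$ in every mode, and ii)--iv) hold.

Let $x(0)\in\Sh$. Then a jump can occur only at $t=0$. Indeed, flowing requires $m\geq1$ and $\angle(a_m,x(0))\geq\eta$, and this angle then exceeds $\eta$ for all $t>0$. So the whole trajectory solves $\dot x=u_{a_m}(x)$ for a single $m$. Lemma~\ref{lem:flow} gives iii), and ii) follows as in \eqref{eq:exp}. By \eqref{eq:decay}, the total length is $L_{a_m}(x(0))$.

If the initial mode is $0$, the solution must jump at $t=0$, so $m\in B(x(0))$. Comparing with the index $i$ of Lemma~\ref{lem:axes} gives
\[
L_{a_m}(x(0))\leq L_{a_i}(x(0))\leq(\rho_*+\varepsilon)\,d(x(0)),
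\]
which proves iv).

\end{document}
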